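# MINIMAX ESTIMATION OF THE DENSITY OF A FUNCTION OF TWO VARIABLES IN THE MODEL WITH NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $n$ i.i.d. observations of $Y=X+\varepsilon$, we estimate the density of $h(X_1,X_2)$, where $h$ is a known smooth function with nonvanishing partial derivatives. The density of $X$ is supported by $[0,1]$ and has Sobolev regularity $\alpha\ge0$. The noise is ordinary smooth of order $a>1/2$, with derivative conditions on its characteristic function for the lower bounds. Suppose that the Blaschke curvature of $h$ vanishes to order $k$ along a curve transversal to the level lines of $x$, $y$ and $h$, and nowhere else. Here $k=0$ if it has no zero, and $k=\infty$ if it vanishes identically, as for a sum. We prove that the minimax mean integrated squared error (MISE) is $n^{-\theta_k}$ up to a logarithmic factor, where
$$\theta_k=\min\Big\{1,\ \frac{8\alpha+1}{4\alpha+4a+1},\ \frac{2\alpha+1/(2k+6)}{\alpha+a}\Big\}.$$
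Whatever the curvature, the rate $1/n$ is attained if $\alpha>a$ and cannot be attained if $\alpha<a$. One estimator, which uses neither $\alpha$ nor $k$, achieves these rates. They persist when the noise density is unknown, given a lower envelope of its characteristic function and a noise sample of size at least $n$.

## 1. Motivations

An insurer who records individual claims is usually interested in a combination of them: their sum, or a payment which depends on them nonlinearly. Frees (1994) proposed to estimate the density of such a combination from a sample of the individual variables, and found that the parametric rate can be reached. This was developed by Saavedra and Cao (2000), Schick and Wefelmeyer (2004) and Giné and Mason (2007), among others. When the records contain errors, the data follow the model
$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$
All the $X_i$ and $\varepsilon_i$ are independent, with respective densities $f$ and $f_\varepsilon$. Our target is the density $g$ of $h(X_1,X_2)$, for a known function $h$.

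In model (1), sums have been studied by Chesneau and Navarro (2014) and by Chesneau, Comte, Mabon and Navarro (2015). For two summands, regularity $\alpha$ and noise of order $a$, the latter paper bounds the MISE by $n^{-4\alpha/(2\alpha+2a+1)}\vee n^{-1}$, without restriction on the support. This bound is parametric for $\alpha>a+1/2$, and no lower bound is given. The method rests on the identity $g^*=(f^*)^2$ between Fourier transforms, which has no counterpart for a general $h$. We know of no earlier rate for a general nonlinear $h$ in model (1).

We show that the difficulty of the problem is governed by the curvature
$$\mathcal K=\partial_x\partial_y\log|h_x/h_y|\tag{2}$$
of the web formed by the level lines of $x$, $y$ and $h$. It vanishes identically exactly when $h$ is locally of the form $\Psi(\phi_1(x)+\phi_2(y))$. For compactly supported $f$ and $a>1/2$, we find the minimax exponent when $\mathcal K$ has no zero, when it vanishes to finite order along a transversal curve, and when it vanishes identically. Sums turn out to be the hardest case. For finite order there are two nonparametric regimes, and a polynomial rate is available even if $f$ is only square integrable.

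Curvature is known to produce smoothing in trilinear integrals; see Joly, Métivier and Rauch (1995) and Christ (2020). It also drives dimension expansion in Raz and Zahl (2024) and Pham (2026), whose threshold corresponds to a gain of $1/6$ derivative. The gain $1/(2k+6)$ occurs for oscillatory integrals of convolution type in Li (2013) and Xiao (2017). Our Lemma 5.2 adapts to webs the $TT^*$ method of these two papers and of Gressman and Xiao (2016).

A smoothing inequality only controls the bias. The main new tool, Proposition 2.2, is a refinement in which part of the $\mathbb L^2$ norm is replaced by a seminorm that is small on sampling noise. We bound that seminorm by combining Maurey's empirical method with chaining, as Rudelson and Vershynin (2008) do for random Fourier matrices. The estimator is a constrained minimum norm fit, in the spirit of the Dantzig selector of Candès and Tao (2007).

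Section 2 contains the estimator and the upper and lower bounds for a known noise density. Section 3 treats an unknown noise density, and Section 4 gives examples. The proofs are in Section 5, and the Appendix recalls some standard inequalities.

## 2. Estimation with known noise density

### 2.1. Notations and assumptions

We write $\varphi^*(\xi)=\int\varphi(x)e^{-i\xi x}dx$, $\|\cdot\|_p$ for the $\mathbb L^p$ norm, $\|\cdot\|=\|\cdot\|_2$ and $\|\varphi\|_{H^s}^2=\int|\varphi^*(\xi)|^2(1+\xi^2)^sd\xi$. For a random variable $U$, we set $[U]_p=(\mathbb E|U|^p)^{1/p}$.

For $\alpha\ge0$, let $\mathcal S(\alpha,L)$ be the set of densities supported by $[0,1]$ with $\|f\|^2_{H^\alpha}\le L$. The minimax risk is
$$R_n=\inf_{\check g}\sup_{f\in\mathcal S(\alpha,L)}\mathbb E\|\check g-g\|^2,$$
where the infimum is over all estimators. We assume throughout:

**(A1)** $h$ is $C^\infty$ on $J^2$, where $J\supset[0,1]$ is an open interval, and $h_x$, $h_y$ do not vanish.

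**(A2)** For some $a>1/2$ and all $\xi$, $\ c_\varepsilon(1+|\xi|)^{-a}\le|f_\varepsilon^*(\xi)|\le C_\varepsilon(1+|\xi|)^{-a}$.

The next assumption is used for lower bounds only.

**(A3)** For every $m\ge1$, $\ |\partial_\xi^mf_\varepsilon^*(\xi)|\le C_m(1+|\xi|)^{-a-m}$.

Laplace noise, and Gamma noise with shape larger than $1/2$, satisfy (A2) and (A3).

**Definition 2.1.** The function $h$ has *type* $0$ if $\mathcal K$ has no zero in $[0,1]^2$, and *type* $\infty$ if $\mathcal K=0$ on $[0,1]^2$. It has *type* $k$, $1\le k<\infty$, if $\mathcal K=\zeta^k\mathcal K_0$ on a neighborhood of $[0,1]^2$, where

- $\zeta$ and $\mathcal K_0$ are smooth, and $\mathcal K_0$ has no zero;
- $\zeta$ has a zero in $(0,1)^2$;
- none of $\zeta_x$, $\zeta_y$, $\zeta_xh_y-\zeta_yh_x$ vanishes at a zero of $\zeta$.

When $k$ is finite, we shrink $J$ so that these conditions hold on $J^2$. We set $\gamma=1/(2k+6)$, with $\gamma=0$ if $k=\infty$, and
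$$\theta_k=\min\Big\{1,\ \frac{8\alpha+1}{4\alpha+4a+1},\ \frac{2\alpha+\gamma}{\alpha+a}\Big\}.\tag{3}$$

### 2.2. The estimator

Fix $\chi\in C_c^\infty(J^2)$ equal to $1$ on $[0,1]^2$. Define a trilinear form $T$ and a bilinear map $B$ by
$$T(u_1,u_2,u_3)=\iint u_1(x)u_2(y)u_3(h(x,y))\chi(x,y)\,dx\,dy=\int B(u_1,u_2)(z)u_3(z)\,dz .$$
Then $g=B(f,f)$. We use two seminorms:
$$N(v)=\sup_{u,\varphi}\frac{|T(v,u,\varphi)|+|T(u,v,\varphi)|}{\|u\|\,\|\varphi\|},\qquad Q(v)=\sup_{u,\varphi}\frac{|T(v,u,\varphi)|+|T(u,v,\varphi)|}{\|u\|_1\|\varphi\|+\|u\|\,\|\varphi\|_1}.$$
The first measures how an error $v$ on $f$ is transmitted to $g$. The second gives more weight to concentrated test functions.

Let $\psi_0:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and supported by $[-2,2]$. For $j\ge1$, put $\psi_j(\xi)=\psi_0(2^{-j}\xi)-\psi_0(2^{1-j}\xi)$. Let $V_j$ be the space of real $\mathbb L^2$ functions with spectrum in $\{2^{j-1}\le|\xi|\le2^{j+1}\}$, or in $[-2,2]$ if $j=0$. The function $f_j\in V_j$ given by $f_j^*=\psi_jf^*$ has the unbiased estimator $\tilde f_j$ given by
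$$\tilde f_j^*=\frac{\psi_j\hat f_Y^*}{f_\varepsilon^*},\qquad \hat f_Y^*(\xi)=\frac1n\sum_{i=1}^ne^{-i\xi Y_i}.\tag{4}$$
Set
$$\|v\|_{(j)}=Q(v)+2^{-j/2}\|v\|,\qquad\sigma_j=2^{ja}/\sqrt n,\qquad\tau_j=(j+1)^5\sigma_j .$$
Our estimator is
$$\hat f_j=\arg\min\{\|v\|:\ v\in V_j,\ \|v-\tilde f_j\|_{(j)}\le\tau_j\},\qquad\hat f=\sum_{j:\,2^j\le n}\hat f_j,\qquad\hat g=B(\hat f,\hat f).\tag{5}$$
The constraint set is a translate of a fixed closed convex set. Hence $\hat f_j$ is unique and depends continuously on $\tilde f_j$. The construction involves neither $\alpha$, $L$ nor $k$.

### 2.3. Two inequalities

The $\mathbb L^2$ norm of $\tilde f_j-f_j$ is of order $2^{j/2}\sigma_j$. Its seminorm $Q$ is much smaller.

**Proposition 2.1.** *Assume (A1) and (A2), and let $f\in\mathcal S(0,L)$. For $2^j\le n$ and $p\ge j+2$,*
$$\big[\|\tilde f_j-f_j\|_{(j)}\big]_p\le Cp\,(j+1)^3\sigma_j .$$

The curvature enters through the next result.

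**Proposition 2.2.** *Assume (A1). If $h$ has type $k$, then for all $j\ge0$ and $v\in V_j$,*
$$N(v)\le C(j+1)^{2\gamma}\,2^{-j\gamma}\,Q(v)^{1-4\gamma}\,\|v\|^{4\gamma}.\tag{6}$$
*With $\gamma=0$, this holds for every $h$ satisfying (A1).*

### 2.4. Rates of convergence

**Theorem 2.1.** *Assume (A1) and (A2), and let $\alpha\ge0$, $L>0$. If $h$ has type $k$, then for $n\ge2$,*
$$\sup_{f\in\mathcal S(\alpha,L)}\mathbb E\|\hat g-g\|^2\le C\,n^{-\theta_k}(\log n)^{11}.$$
*For every $h$ satisfying (A1), this bound holds with $\theta_\infty$, and it can be replaced by $C/n$ if $\alpha>a$.*

**Theorem 2.2.** *Assume (A1)–(A3), let $\alpha\ge0$, and let $L$ exceed a constant $L_0(\alpha)$. If $h$ has type $k$, then $R_n\ge c\,n^{-\theta_k}$ for large $n$. For every $h$ satisfying (A1), this bound holds with $\theta_0$.*

**Corollary 2.1.** *Under the assumptions of Theorem 2.2, if $h$ has type $k$, then $R_n=n^{-\theta_k+o(1)}$. With $a_k=\frac{(k+5)\alpha+1/2}{k+1}$ and $a_\infty=\alpha$, the exponent is as follows.*

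| | $a\le\alpha$ | $\alpha\le a\le a_k$ | $a\ge a_k$ |
|---|---|---|---|
| $\theta_k$ | $1$ | $\dfrac{8\alpha+1}{4\alpha+4a+1}$ | $\dfrac{2\alpha+1/(2k+6)}{\alpha+a}$ |

*For every $h$ satisfying (A1), $R_n\asymp1/n$ if $\alpha>a$, and $nR_n\to\infty$ if $\alpha<a$.*

Thus no $h$ satisfying (A1) has a smaller exponent than the sum, and none has a larger exponent than type $0$. If $a>\alpha$, every finite type is polynomially easier than the sum.

The two nonparametric regimes have different causes. In the middle one, a known oscillating bump of $f$ interacts with many unknown bumps, and the exponent does not depend on $k$. In the last one, a single pair of bumps sits where $h$ is closest to a sum.

## 3. Estimation with unknown noise density

Suppose now that only $a$ and $c_\varepsilon$ are known. As in Neumann (1997) and Comte and Lacour (2011), we also observe an independent sample $\varepsilon'_1,\dots,\varepsilon'_M$ from $f_\varepsilon$. Let $\hat f_\varepsilon^*$ be its empirical characteristic function, and put $\kappa_\varepsilon(\xi)=\frac12c_\varepsilon(1+|\xi|)^{-a}$. Define
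$$\tilde f_\varepsilon^*(\xi)=\begin{cases}\hat f_\varepsilon^*(\xi)&\text{if }|\hat f_\varepsilon^*(\xi)|\ge\kappa_\varepsilon(\xi),\\ \kappa_\varepsilon(\xi)&\text{otherwise.}\end{cases}$$
Let $\tilde g$ be the estimator (5) computed with $\tilde f_\varepsilon^*$ in place of $f_\varepsilon^*$ in (4).

**Theorem 3.1.** *Assume (A1) and (A2). If $M\ge n$, all the bounds of Theorem 2.1 hold for $\tilde g$.*

Theorem 2.2 applies a fortiori in this setting, so the minimax exponents are unchanged.

## 4. Illustration

Every finite type occurs. Let $h(x,y)=x+y+\eta(x-y)^{k+3}$ with $0<\eta<1/(k+3)$. Then, with $t=x-y$,
$$\mathcal K=-2\,\partial_t^2\operatorname{artanh}\big(\eta(k+3)t^{k+2}\big).$$
This is $t^k$ times a negative function, so $h$ has type $k$.

On $[1,2]^2$, which is a translate of our setting, $x+y$, $xy$ and $\sqrt{x^2+y^2}$ have type $\infty$. The function $x(x+y)$ has $\mathcal K=-2(2x+y)^{-2}$ and type $0$. The function $x^2+xy+y^2$ has
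$$\mathcal K=6(x^2-y^2)(2x+y)^{-2}(x+2y)^{-2}$$
and type $1$. The curvature of a symmetric $h$ always vanishes on the diagonal, so positive types are needed to cover symmetric functions.

The exponents for Laplace noise ($a=2$) are as follows.

| | $\alpha=0$ | $\alpha=1/2$ | $\alpha=1$ | $\alpha=2$ |
|---|---|---|---|---|
| $x+y$, bound of Chesneau et al. (2015) | – | $1/3$ | $4/7$ | $8/9$ |
| $x+y$, minimax | $0$ | $2/5$ | $2/3$ | $1$ |
| $x^2+xy+y^2$, minimax | $1/16$ | $9/20$ | $9/13$ | $1$ |
| $x(x+y)$, minimax | $1/12$ | $5/11$ | $9/13$ | $1$ |

We do not determine the exact power of the logarithm. Nor do we determine the exponent when the zero set of $\mathcal K$ is tangent to the web, or for more than two variables. We make no claim about the cost of computing (5).

## 5. Proofs

The constants $c,C$ may change from line to line. They do not depend on $n$, $j$ or $f\in\mathcal S(\alpha,L)$.

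### 5.1. Preliminaries

By (A1), any two of $x$, $y$ and $z=h(x,y)$ are coordinates on $J^2$. Therefore
$$|T(u_1,u_2,u_3)|\le C\|u_1\|_1\|u_2\|\|u_3\|,\qquad|T(u_1,u_2,u_3)|\le C\|u_1\|_\infty\|u_2\|_1\|u_3\|_1,\tag{7}$$
and the same holds for every permutation of the norms. Moreover, $T$ only depends on the restrictions of its arguments to a fixed bounded interval $I$. It follows that
$$N(v)\le CQ(v)\le C'\|v\|,\qquad\|B(u,v)\|\le C\|u\|\|v\|.\tag{8}$$

**Lemma 5.1.** *There is $c_0\in(0,1)$ with the following property. Let $\mu\ge1$. If one argument of $T$ has spectrum in $\{|\xi|\ge\mu\}$ and another in $\{|\xi|\le c_0\mu\}$, then $|T(u_1,u_2,u_3)|\le C_s\mu^{-s}\prod_i\|u_i\|$ for every $s>0$.*

*Proof.* Say that these arguments are $u_1$ and $u_2$. In the coordinates $(x,z)$, we have $T=\iint u_1(x)u_2(y(x,z))u_3(z)b(x,z)\,dx\,dz$ with $b\in C_c^\infty$. For small $c_0$ and $|\xi'|\le c_0|\xi|$, the phase $\xi x+\xi'y(x,z)$ has $x$-derivative at least $|\xi|/2$ in modulus. Integration by parts gives
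$$\int e^{i(\xi x+\xi'y(x,z))}b(x,z)\,dx=O(|\xi|^{-s-1}),$$
uniformly in $z$. Fourier inversion and the Cauchy–Schwarz inequality conclude. □

We also need a normal form. Given $(x_0,y_0)$, put $q=h_x/h_y$ and
$$\phi_1(x)=\int_{x_0}^xq(t,y_0)\,dt,\qquad\phi_2(y)=\int_{y_0}^y\frac{q(x_0,y_0)}{q(x_0,t)}\,dt .$$
Write $h(x,y)=H(\phi_1(x),\phi_2(y))$. The two partial derivatives of $H$ satisfy
$$\frac{\partial_1H}{\partial_2H}=\frac{q(x,y)\,q(x_0,y_0)}{q(x,y_0)\,q(x_0,y)}=\exp\Big(\int_{x_0}^x\!\int_{y_0}^y\mathcal K\Big).\tag{9}$$

### 5.2. Proof of Proposition 2.1

We have $\tilde f_j=n^{-1}\sum_i\Xi(\cdot-Y_i)$ for a kernel $\Xi\in V_j$ with $|\Xi^*|\le C2^{ja}$. No other property of $\Xi$ is used. Let $Z=n^{-1}\sum_i\varsigma_i\Xi(\cdot-Y_i)$, where the $\varsigma_i$ are independent random signs, and let $\mathbb E_\varsigma$ be the expectation given the $Y_i$. By Lemma 6.1,
$$\big[\|\tilde f_j-f_j\|_{(j)}\big]_p\le C\sqrt p\,\big[\mathbb E_\varsigma\|Z\|_{(j)}\big]_p .\tag{10}$$
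Also,
$$\mathbb E_\varsigma\|Z\|\le\|\Xi\|/\sqrt n\le C2^{j/2}\sigma_j.\tag{11}$$

**Step 1: a sub-Gaussian bound.** Let $\nu$ be the largest number of $Y_i$ in a dyadic interval $A$ of length $2^{-j}$. For $w\in\mathbb L^2$, the function $G(y)=\int\Xi(x-y)w(x)dx$ has spectrum in $[-2^{j+1},2^{j+1}]$. Hence
$$\sum_iG(Y_i)^2\le\nu\sum_A\sup_AG^2\le C\nu\big(2^j\|G\|^2+2^{-j}\|G'\|^2\big)\le C\nu2^{j(1+2a)}\|w\|^2 .$$
Thus, given the $Y_i$, the variable $\langle Z,w\rangle$ is sub-Gaussian with variance proxy $\Sigma^2\|w\|^2$, where $\Sigma^2=C\sigma_j^2\nu2^j/n$.

Since $a>1/2$, the density of $Y$ is bounded by $\|f\|\|f_\varepsilon\|\le C$. The count $\nu_A$ is therefore binomial with parameters $n$ and $\pi_A\le C2^{-j}$. Using $2^j\le n$,
$$\mathbb E\nu_A^p=n\pi_A\,\mathbb E\big(1+\mathrm{Bin}(n-1,\pi_A)\big)^{p-1}\le n\pi_A(Cpn2^{-j})^{p-1}.$$
Summing over $A$ gives $\mathbb E\nu^p\le2^j(Cpn2^{-j})^p$. As $p\ge j$, we get
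$$[\Sigma]_p\le C\sqrt p\,\sigma_j.\tag{12}$$

**Step 2: entropy.** For $t\ge2^{-j}$, let $S_t$ be the set of $u$ supported by $I$ with $\|u\|\le1$ and $\|u\|_1\le t$. Define $w_{u,\varphi}\in V_j$ by $\langle v,w_{u,\varphi}\rangle=T(v,u,\varphi)$ for $v\in V_j$. By (7), $\|w_{u,\varphi}\|\le Ct$ on $S_t\times S_t$.

We claim that, for $2^{-j}\le\eta\le1$, these functions can be covered by $\exp(C(j+1)^2\eta^{-2})$ balls of radius $C\eta t$. Consider the seminorm $d(u)=\sup_{\|\varphi\|\le1}\|w_{u,\varphi}\|$. It suffices to cover $S_t$ for $d$, and for the analogous seminorm in $\varphi$, which is treated in the same way.

Let $P^*=\psi_0(\cdot/\mu)$ with $\mu=2^{j+1}/c_0$. For $u\in S_t$, Lemma 5.1 gives $d(u-u\star P)\le C2^{-2j}\le C\eta t$.

Since $\|P'\|_1\le C2^j$, the function $u\star P$ is within $\mathbb L^1$ distance $Ct2^{-j}$ of a sum $\sum_xc_xP(\cdot-x)$. Here $x$ runs over a grid of $I$ with mesh $2^{-2j}$, and $\sum|c_x|\le t$. By (7), the same bound holds for the distance $d$. The sum equals $\mathbb EW$, for a random function $W$ with values in the set $\{0,\pm tP(\cdot-x)\}$, which has at most $C4^j$ elements.

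The operator on $\mathbb L^2$ associated with the bilinear form $T(\cdot,W,\cdot)$ has norm at most $C\|W\|_1\le Ct$. Its Hilbert–Schmidt norm is at most $C\|W\|\le Ct2^{j/2}$. Its Schatten norm of order $j+2$ is therefore at most $Ct$. By Lemmas 6.1 and 6.2, the mean $\bar W$ of $m$ independent copies of $W$ satisfies
$$\mathbb E\,d(\bar W-\mathbb EW)\le Ct\sqrt{(j+2)/m}.$$
Take $m=\lceil(j+2)\eta^{-2}\rceil$. Then every $u\in S_t$ is within $d$-distance $C\eta t$ of one of at most $(C4^j)^m$ fixed functions. The centers can be moved into $S_t$ by doubling the radius. This proves the claim.

**Step 3: chaining.** Lemma 6.3, stopped at radius $C2^{-j}t$, and (11) give
$$\mathbb E_\varsigma\sup_{u,\varphi\in S_t}|T(Z,u,\varphi)|\le Ct\big(\sigma_j+(j+1)^2\Sigma\big).\tag{13}$$
In the definition of $Q(Z)$, we may take $u,\varphi$ supported by $I$ with unit $\mathbb L^2$ norms. The denominator is then $t=\|u\|_1+\|\varphi\|_1\le C$.

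If $t\le2^{-j}$, then by (7),
$$|T(Z,u,\varphi)|/t\le C2^{-j}\|Z\|_\infty\le C2^{-j/2}\|Z\|.$$
The other values of $t$ fall into $O(j+1)$ dyadic classes, to each of which we apply (13). The term $T(u,Z,\varphi)$ is handled in the same way. Thus
$$\mathbb E_\varsigma\|Z\|_{(j)}\le C(j+1)^3(\sigma_j+\Sigma),$$
and (10) and (12) complete the proof. □

### 5.3. Proof of Proposition 2.2

The cases $\gamma=0$ and $j=0$ follow from (8). So let $k<\infty$, $j\ge1$ and $\Lambda=2^j$. By symmetry it suffices to bound $T(v,u,\varphi)$.

In the coordinates $(y,z)$, write $x=\vartheta(y,z)$. Then
$$T(v,u,\varphi)=\iint v(\vartheta(y,z))\,u(y)\varphi(z)\,b(y,z)\,dy\,dz,\qquad b\in C_c^\infty .$$
Put $\varpi=h_{xy}/(h_xh_y)$, so that $\mathcal K=\varpi_xh_y-\varpi_yh_x$. We have $\vartheta_y/\vartheta_z=-h_y$. The new coordinate derivatives are $\partial_y-(h_y/h_x)\partial_x$ and $h_x^{-1}\partial_x$. Hence the curvature of $\vartheta$ is
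$$\mathcal K_\vartheta=\varpi_y-(h_y/h_x)\varpi_x=-\mathcal K/h_x .$$
When $k\ge1$, Definition 2.1 also shows that both partial derivatives of $\zeta$ in the new coordinates are nonzero on $\{\zeta=0\}$.

Fix a small $\rho_0$. Call a square $S=A\times A'$ of side $\rho\le\rho_0$ *admissible* if it meets the support of $b$ and if, on the doubled square,
$$|\mathcal K_\vartheta|\ge c\rho^k,\qquad|\partial^\beta\mathcal K_\vartheta|\le C_\beta\rho^{k-|\beta|}\quad\text{for all }\beta .$$

**Lemma 5.2.** *If $A\times A'$ is admissible, $u$ and $\varphi$ are supported by $A$ and $A'$, and $v\in V_j$, then*
$$|T(v,u,\varphi)|\le C(j+1)^{1/2}(\Lambda\rho^k)^{-1/4}\,\|v\|\,\min\{\|u\|_4\|\varphi\|,\ \|u\|\,\|\varphi\|_4\}.$$

*Proof.* **Step 1: reduction to unit scale.** Take an even $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$, nonnegative and equal to $1$ on $[1/2,2]$. Let $F=(u\otimes\varphi)b$. By Plancherel's formula and the Cauchy–Schwarz inequality,
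$$|T(v,u,\varphi)|^2\le C\|v\|^2\,\Lambda\iint F(p)F(p')\,\psi^*\big(\Lambda(\vartheta(p')-\vartheta(p))\big)\,dp\,dp' .$$
Apply the normal form (9) to $\vartheta$ at the center of $S$. Then translate, and dilate the variables and the values by $1/\rho$.

We obtain a function $H(X,Y)$ on a rectangle of unit size. Its derivatives are bounded, and $|H_X|,|H_Y|\ge c$. With $\kappa=\rho^{k+2}$, admissibility gives
$$q:=H_X/H_Y=1+\kappa\tilde q,\qquad|\partial_X\partial_Y\log q|\ge c\kappa,\tag{14}$$
where $\tilde q$ is bounded in every $C^m$.

We keep the names $u,\varphi,b,F$ for the transformed functions, the Jacobian and a cutoff being absorbed in $b$. Put $\lambda=\Lambda\rho$. It suffices to prove that
$$\mathcal I:=\lambda\iint F(p)F(p')\psi^*\big(\lambda(H(p')-H(p))\big)\,dp\,dp'\le C(j+1)(\lambda\kappa)^{-1/2}\|u\|_4^2\|\varphi\|^2,\tag{15}$$
together with the bound in which the two norms are exchanged. Indeed, undoing the dilation multiplies the right-hand side by $\rho^{3-1/2-1}$, and $\rho^{3/2}(\lambda\kappa)^{-1/2}=(\Lambda\rho^k)^{-1/2}$.

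By a finite partition of unity, applied to $T$, we may assume that the support of $b$ has diameter at most $\delta_0/2$. The small constant $\delta_0$ is chosen below.

**Step 2: splitting by the distance $|p'-p|$.** Insert $1=\sum_{i\ge0}\psi_i(\lambda|p'-p|)$ in $\mathcal I$. Only $O(j+1)$ terms are nonzero. In the $i$-th term, put
$$\delta=2^i/\lambda,\qquad\mu=\lambda\delta,\qquad p=(X,Y),\qquad p'=p+\delta(s,t).$$
That term becomes
$$\delta\int G_1(X,s)\,G_2(Y,t)\ \mu\,\psi^*\big(\lambda(H(p')-H(p))\big)\,b_\delta\ dX\,ds\,dY\,dt,\tag{16}$$
where $G_1=u(X)u(X+\delta s)$ and $G_2=\varphi(Y)\varphi(Y+\delta t)$. The amplitude $b_\delta$ is bounded and has bounded support, with $|(s,t)|\le2$. On this support,
$$\|G_1\|\,\|G_2\|\le C\delta^{-1/2}\|u\|_4^2\|\varphi\|^2,$$
and likewise with the norms exchanged.

So (15) follows if the kernel in (16) defines an operator on $\mathbb L^2(\mathbb R^2)$ of norm at most $C(\mu\kappa)^{-1/2}$. For $i=0$ this is clear, since $\mu=1$ and the kernel is bounded. Let $i\ge1$. Then $\delta\le\delta_0$, the derivatives of $b_\delta$ are bounded, and $|(s,t)|\ge1/2$ on its support.

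**Step 3: nondegeneracy.** Let $\Theta(X,s,Y)$ solve
$$\partial_s\Theta=-q(X+\delta s,Y+\delta\Theta),\qquad\Theta|_{s=0}=0 .$$
Then $H(X+\delta s,Y+\delta\Theta)=H(X,Y)$. Therefore
$$H(p')-H(p)=\delta\,m\,\Phi,\qquad\Phi=t-\Theta,$$
where $m$ has bounded derivatives and $|m|\ge c$. By (14), $\Theta=-s+\kappa\tilde\Theta$, where $\tilde\Theta$ has bounded derivatives of all orders in $(X,s,Y,\delta)$, for $0\le\delta\le\delta_0$.

Where $|\Phi|$ exceeds a small constant, the kernel is $O(\mu^{-1})$, because $\psi^*$ is a Schwartz function. We remove this region by a smooth cutoff. On what remains, $|s|\ge c$, since $|\Theta|\le C|s|$.

Consider $D=\Theta_X\Theta_{sY}-\Theta_s\Theta_{XY}$. The ratio $D/\kappa$ is uniformly Lipschitz in $\delta$. At $\delta=0$ we have $\Theta=-sq$, so that
$$D=s(q_Xq_Y-qq_{XY})=-sq^2\,\partial_X\partial_Y\log q .$$
Thus $|D|\ge c\kappa$ if $\delta_0$ is small enough.

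**Step 4: the operator norm.** Take $\beta\in C_c^\infty(1,2)$ with integral $1$. The kernel can be written
$$\mu\,\psi^*(\mu m\Phi)\,b_\delta=\mu\iint e^{-i\mu rr'\Phi}\,\mathfrak b\,dr\,dr',\qquad\mathfrak b=b_\delta\,|m|^{-1}\psi(rr'/m)\,r'\beta(r').$$
On the support of $\mathfrak b$, both $|r|$ and $r'$ are of order $1$. Let $U$ be the operator on $\mathbb L^2(\mathbb R^3)$ with kernel $e^{-i\mu\Upsilon}\mathfrak b$, where $\Upsilon=rr'\Phi$. Its two sets of variables are $P=(X,s,r)$ and $P'=(Y,t,r')$. The mixed Hessian of $\Upsilon$ is
$$\begin{pmatrix}-rr'\Theta_{XY}&0&-r\Theta_X\\-rr'\Theta_{sY}&0&-r\Theta_s\\-r'\Theta_Y&r'&\Phi\end{pmatrix},$$
and its determinant is $(rr')^2D$. After division of the first row by $\kappa$, this matrix has bounded derivatives and a determinant bounded away from zero.

We now follow the argument of Hörmander (1973). By a finite partition of unity, we may assume that $\mathfrak b$ has small support. For two points $P,\bar P$, put
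$$\Delta=\kappa|X-\bar X|+|s-\bar s|+|r-\bar r|.$$
The function $P'\mapsto\Upsilon(P,P')-\Upsilon(\bar P,P')$ has gradient at least $c\Delta$ in norm, and all its derivatives are $O(\Delta)$. Four integrations by parts bound the kernel of $UU^*$ by $C(1+\mu\Delta)^{-4}$. Schur's test gives $\|U\|^2\le C\kappa^{-1}\mu^{-3}$.

Finally, test $U$ on functions which are constant in $r$ and $r'$ over bounded intervals. The operator in (16) then has norm at most $C\mu\|U\|+C\mu^{-1}\le C(\mu\kappa)^{-1/2}$. □

**End of the proof of Proposition 2.2.** Let $A\times A'$ be admissible, and let $u,\varphi$ have unit norm and be supported by $A$ and $A'$. For $t>0$, write $u=u'+u''$ with $u'=u\mathbf 1_{\{|u|>1/t\}}$. Then $\|u'\|_1\le t$ and $\|u''\|_4\le t^{-1/2}$. Split $\varphi$ in the same way.

We bound $T(v,u',\varphi')$ by the definition of $Q$, and $T(v,u'',\varphi)$ and $T(v,u',\varphi'')$ by Lemma 5.2. This gives
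$$|T(v,u,\varphi)|\le2tQ(v)+Ct^{-1/2}(j+1)^{1/2}(\Lambda\rho^k)^{-1/4}\|v\| .$$
We optimize in $t$. We also have $\|u\|_1,\|\varphi\|_1\le\rho^{1/2}$. Together these yield
$$|T(v,u,\varphi)|\le C\,\Gamma(\rho),\qquad\Gamma(\rho)=\min\Big\{\rho^{1/2}Q(v),\ (j+1)^{1/3}(\Lambda\rho^k)^{-1/6}Q(v)^{1/3}\|v\|^{2/3}\Big\}.\tag{17}$$
If $k=0$, finitely many admissible squares of side $\rho_0$ tile the support of $b$, and (17) gives (6).

Let $k\ge1$. Start from the squares of a grid of mesh $\rho_0$ which meet the support of $b$. Keep a square of side $\rho$ if $|\zeta|\ge C_1\rho$ at its center, where $C_1$ is large. Otherwise, divide it into four and repeat, discarding squares which miss the support of $b$.

The kept squares tile this support up to a null set. On the double of a kept square, $|\zeta|\asymp\rho$, so the square is admissible. By transversality, each horizontal or vertical line meets a bounded number of kept squares of a given side.

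Let $u,\varphi$ now be arbitrary. By (17) and the Cauchy–Schwarz inequality, the squares of side $\rho$ contribute at most
$$C\,\Gamma(\rho)\sum_{A\times A'}\|u\mathbf 1_A\|\,\|\varphi\mathbf 1_{A'}\|\le C\,\Gamma(\rho)\|u\|\|\varphi\|.$$
The sum of $\Gamma(\rho)$ over dyadic $\rho$ consists of two geometric series. It is at most $C\rho_*^{1/2}Q(v)$, where $\rho_*$ equalizes the two terms of (17):
$$\rho_*^{(k+3)/6}=(j+1)^{1/3}\Lambda^{-1/6}\big(\|v\|/Q(v)\big)^{2/3}.$$
Since $3/(k+3)=6\gamma$, this is (6). □

### 5.4. Proof of Theorem 2.1

Set $\hat f_j=0$ for $2^j>n$, and put $v_j=\hat f_j-f_j$ and $m_j=\|f_j\|+\|\hat f_j\|$.

**Step 1: moments.** Let $2^j\le n$ and $e_j=\|\tilde f_j-f_j\|_{(j)}$. Proposition 2.1 gives $[e_j]_8\le C\tau_j$. Markov's inequality with $p=A(j+1)$ gives, for every $A\ge2$,
$$\mathbb P(e_j>\tau_j)\le\big(CA/(j+1)\big)^{A(j+1)}\le C_A2^{-Aj}.$$
By construction, $\|v_j\|_{(j)}\le\tau_j+e_j$. Hence
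$$[Q(v_j)]_4\le C\tau_j,\qquad\big[\|v_j\|\big]_4\le C2^{j/2}\tau_j\qquad(2^j\le n).\tag{18}$$
If $e_j\le\tau_j$, then $f_j$ satisfies the constraint in (5), so $\|\hat f_j\|\le\|f_j\|$. In all cases, $\|\hat f_j\|\le\|\tilde f_j\|\le\|f_j\|+2^{j/2}e_j$. Therefore $[m_j]_4\le2\|f_j\|+C_s2^{-sj}$ for every $s$. So, for all $j$,
$$[m_j]_4\le C2^{-j\alpha},\qquad\sum_j[m_j]_4^2\le C.\tag{19}$$
By (8) and (19), the risk is bounded. This settles the case $\alpha=\gamma=0$, which we now exclude.

**Step 2: decomposition of the error.** We have $\hat g-g=B(\hat f-f,\hat f)+B(f,\hat f-f)$. Take $\varphi$ with $\|\varphi\|=1$. In $T(v_j,\hat f,\varphi)$, isolate the dyadic components of $\hat f$ and $\varphi$ whose indices are within $j_0$ of $j$. For a large constant $j_0$, Lemma 5.1 applies to the remaining low and high frequency parts. The term $T(f,v_j,\varphi)$ is treated in the same way.

Put $\bar m_j=\sum_{|i-j|\le j_0}m_i$. Summing over $j$ with the Cauchy–Schwarz inequality gives
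$$\|\hat g-g\|\le C\Big(\sum_jN(v_j)^2\bar m_j^2\Big)^{1/2}+C_s\Big(\sum_im_i^2\Big)^{1/2}\sum_j2^{-sj}\|v_j\| .$$
For large $s$, (18) and (19) show that the last term has second moment $O(1/n)$. Thus
$$\mathbb E\|\hat g-g\|^2\le\frac Cn+C\sum_j2^{-2j\alpha}[N(v_j)]_4^2 .$$

We bound $N(v_j)$ in three ways: by $CQ(v_j)$; by (6); and by (6) combined with $Q(v_j)\le C\|v_j\|\le Cm_j$. Let $\varrho_j=2^{j(\alpha+a)}/\sqrt n$. Using (18), (19) and Hölder's inequality, we obtain
$$\mathbb E\|\hat g-g\|^2\le\frac Cn+C\sum_j(j+1)^{10}\,2^{-4j\alpha}\min\big\{\varrho_j^2,\ 2^{-2j\gamma}\varrho_j^{2-8\gamma},\ 2^{-2j\gamma}\big\}.\tag{20}$$
For $2^j>n$, only the third bound is available. But then $\varrho_j\ge1$, because $a>1/2$, so the third entry is the smallest one.

**Step 3: summation.** If $\alpha>a$, the first entry makes (20) $O(1/n)$. Let $\alpha\le a$, and define
$$\Lambda_1=n^{2/(4\alpha+4a+1)},\qquad\Lambda_2=n^{1/(2\alpha+2a)}.$$
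Multiply the three entries by $2^{-4j\alpha}$, and view them as powers of $2^j$.

- The first is nondecreasing, and equals $\Lambda_1^{-4\alpha-1/2}$ at $\Lambda_1$.
- The second is monotone. It equals $\Lambda_1^{-4\alpha-1/2}$ at $\Lambda_1$ and $\Lambda_2^{-4\alpha-2\gamma}$ at $\Lambda_2$.
- The third decreases geometrically, and equals $\Lambda_2^{-4\alpha-2\gamma}$ at $\Lambda_2$.

We use them respectively for $2^j\le\Lambda_1$, for $\Lambda_1<2^j\le\Lambda_2$, and for $2^j>\Lambda_2$. The sum is at most
$$C(\log n)^{11}\big(\Lambda_1^{-4\alpha-1/2}+\Lambda_2^{-4\alpha-2\gamma}\big)\le C(\log n)^{11}n^{-\theta_k}.$$
The argument with $\gamma=0$ uses only (A1) and (A2). □

### 5.5. Proof of Theorem 2.2

Fix a density $f^0\in C^\infty(\mathbb R)$, supported by $[0,1]$ and positive on $(0,1)$. Let $L_0=4\|f^0\|^2_{H^\alpha}$, and write $\bar B(u,w)=B(u,w)+B(w,u)$. We prove one lower bound for each entry of (3).

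**Step 1: the bound $1/n$.** Let $f^1$ be a smooth density with very small support in $(0,1)$, and put $f^t=(1-t)f^0+tf^1$. The map $t\mapsto B(f^t,f^t)$ is a polynomial. It is not constant, because its values at $0$ and $1$ have different supports.

Its derivative is thus nonzero at some small $t_0>0$, near which $f^t\in\mathcal S(\alpha,L)$. Near $t_0$, the squared Hellinger distance between $f^t\star f_\varepsilon$ and $f^{t'}\star f_\varepsilon$ is $O((t-t')^2)$. Lemma 6.4 with two hypotheses, $t_0$ and $t_0+c/\sqrt n$, gives $R_n\ge c/n$.

**Step 2: packets.** Let $\beta\ge0$ be smooth, supported by $[-1,1]$, with integral $1$. Put $\beta_{x_0}=\delta^{-1/2}\beta((\cdot-x_0)/\delta)$. Below, $\lambda\to\infty$ and $\delta\ge c\lambda^{-1/2}$. We call a quantity *negligible* if it is $O(\lambda^{-s})$ for every $s$.

Let $\phi$ have bounded derivatives, with $|\phi'|\ge c$. Take the real or imaginary part of $\beta_{x_0}e^{-im\lambda\phi}$, with $m\in\{1,2\}$, and subtract a multiple of $\beta_{x_0}$ to make its integral zero. We call the result a *packet* at $x_0$ with phase $\phi$.

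Since $\lambda\delta\ge c\lambda^{1/2}$, integration by parts shows that the correction is negligible. It also shows that the Fourier transform of a packet is negligible on $\{|\xi|\le c\lambda\}$. Every packet $w$ therefore satisfies
$$|w|\le2\beta_{x_0},\qquad\|w\|_{H^s}\le C_s\lambda^s\quad\text{for all }s\in\mathbb R.\tag{21}$$

Suppose that, for some real function $\Psi$ and two such phases $\phi_1,\phi_2$,
$$\lambda\,|\Psi(h(x,y))-\phi_1(x)-\phi_2(y)|\le1/20\qquad\text{for }|x-x_0|\le\delta,\ |y-y_0|\le\delta.\tag{22}$$
We claim that there are packets $p$ at $x_0$ and $w$ at $y_0$, with phases $\phi_1$ and $\phi_2$, such that
$$\|\bar B(p,w)\|\ge c\,\delta^{1/2}.\tag{23}$$

Let $A$ be the image under $h$ of the square in (22). It has length $O(\delta)$. Put
$$p_m=\beta_{x_0}e^{-im\lambda\phi_1},\qquad w_m=\beta_{y_0}e^{-im\lambda\phi_2},\qquad\varphi_m=\mathbf 1_Ae^{im\lambda\Psi}.$$
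With $\Omega(t)=\cos t+\cos2t$, we have
$$\sum_{m=1}^2\operatorname{Re}\int\bar B(p_m,w_m)\varphi_m=\iint\beta_{x_0}(x)\beta_{y_0}(y)\big(\Omega(D_1)+\mathbf 1_A(h(y,x))\,\Omega(D_2)\big)\,dx\,dy,$$
where $D_1,D_2$ are real and $|D_1|\le1/20$. Now $\Omega(D_1)\ge1.9$, and $\Omega\ge-9/8$ everywhere. So the integral is at least $\delta/2$. Since $\|\varphi_m\|\le C\delta^{1/2}$, we get $\|\bar B(p_m,w_m)\|\ge c\delta^{1/2}$ for one value of $m$. Taking real and imaginary parts proves (23).

**Step 3: two configurations.** Let $\eta$ be a small constant.

*(i) Many packets.* Take $x_0\ne y_0$ in $(0,1)$, and
$$\lambda=n^{2/(4\alpha+4a+1)},\qquad\delta=\eta\lambda^{-1/2},\qquad y_i=y_0+3i\delta\quad(1\le i\le\eta/\delta).$$
By Taylor's formula, (22) holds at $(x_0,y_i)$ with
$$\phi_1(x)=x-x_0,\qquad\phi_2(y)=\frac{h_y}{h_x}(x_0,y_i)\,(y-y_i),\qquad\Psi(z)=\frac{z-h(x_0,y_i)}{h_x(x_0,y_i)} .$$
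This gives packets $p$ and $w_i$ satisfying (23), and $p$ is one of four fixed functions.

The function $\bar B(p,w_i)$ is supported within $C\delta$ of the two points $h(x_0,y_i)$ and $h(y_i,x_0)$. By (A1), each of these supports meets a bounded number of the others. We can thus retain $K\asymp1/\delta$ indices with the same $p$ and with pairwise disjoint supports.

All the functions $B(w_i,w_{i'})$ are supported near $h(y_0,y_0)$. This value differs from $h(x_0,y_0)$ and from $h(y_0,x_0)$. For small $\eta$, they therefore vanish on the supports of the $\bar B(p,w_i)$.

*(ii) One pair of packets.* Take $K=1$, $\lambda=n^{1/(2\alpha+2a)}$ and $\delta=\eta\lambda^{-2\gamma}$. Let $(x_0,y_0)\in(0,1)^2$ be a zero of $\zeta$ if $1\le k<\infty$, and an arbitrary point otherwise.

For finite $k$, formula (9) gives $\partial_1H-\partial_2H=O(\delta^{k+2})$ within distance $C\delta$ of the origin. Hence
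$$H(X,Y)=H(X+Y,0)+O(\delta^{k+3}),$$
and $\lambda\delta^{k+3}=\eta^{k+3}$. For $k=\infty$, there is no remainder. So (22) holds, with $\Psi$ the inverse of $H(\cdot,0)$. We obtain packets $p$ at $x_0$ and $w_1$ at $y_1=y_0$ satisfying (23). With $k=0$, this construction works for every $h$.

In both configurations,
$$\lambda^{-2\alpha-2a}K^{-1}\asymp1/n.\tag{24}$$

**Step 4: the hypotheses.** Let $r=c_1\lambda^{-\alpha}$, with $c_1$ small. Put
$$e=2r\beta_{x_0}+2rK^{-1/2}\sum_i\beta_{y_i},\qquad F=\Big(1-\int e\Big)f^0+e,$$
and, for $\omega\in\{-1,1\}^K$,
$$f_\omega=F+rp+rK^{-1/2}\sum_i\omega_iw_i .$$
We have $\int e\le Cc_1$. By (21), $f_\omega$ is a density and $f_\omega\ge f^0/2$.

The $w_i$ have disjoint supports, and so do the $\beta_{y_i}$. Hence
$$\|e\|_{H^s}\le C_sr\delta^{-s},\qquad\|f_\omega-F\|_{H^s}\le C_sr\lambda^s$$
for integers $s\ge0$, and for all $s\ge0$ by interpolation. So $f_\omega\in\mathcal S(\alpha,L)$ for small $c_1$.

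The part of $F$ at frequencies above $\lambda^{3/4}$ is negligible. So is the part of $w_i$ at frequencies below $\lambda^{3/4}/c_0$. By Lemma 5.1, $\|\bar B(F,w_i)\|$ is negligible.

Let $g_\omega=B(f_\omega,f_\omega)$. The term of $g_\omega$ which is quadratic in $\omega$ vanishes on the supports of the $\bar B(p,w_i)$ in case (i), and does not depend on $\omega$ in case (ii). On the union of these supports, we thus have
$$g_\omega-g_{\omega'}=rK^{-1/2}\sum_i(\omega_i-\omega_i')\,\bar B(F+rp,w_i).$$
By (23), for large $n$,
$$\|g_\omega-g_{\omega'}\|^2\ge c\,r^4\delta K^{-1}\,\#\{i:\omega_i\ne\omega_i'\}.\tag{25}$$

**Step 5: Hellinger distances.** By (A3), $f_\varepsilon$ agrees with a Schwartz function outside any neighborhood of $0$. Every neighborhood of $0$ has positive mass, since otherwise $f_\varepsilon^*$ would decay rapidly, contradicting (A2).

Choose a compact interval $A_1\subset(0,1)$ which contains the supports of all the $w_i$ at a fixed positive distance from its boundary. On $A_1$, we have $f_\omega\star f_\varepsilon\ge\frac12f^0\star f_\varepsilon\ge c$.

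Outside $A_1$, $w_i\star f_\varepsilon$ is the convolution of $w_i$ with a fixed Schwartz function. Since $w_i$ is supported by $[0,1]$, the $\mathbb L^1$ norm of this convolution is at most $C_s\|w_i\|_{H^{-s}}$. It is therefore negligible.

Let $\omega$ and $\omega'$ differ only at the index $i$. We bound the squared Hellinger distance by a chi-square integral on $A_1$ and by an $\mathbb L^1$ norm outside. Using (A2), (21) and (24), we get for large $n$
$$\int\Big(\sqrt{f_\omega\star f_\varepsilon}-\sqrt{f_{\omega'}\star f_\varepsilon}\Big)^2\le Cr^2K^{-1}\|w_i\|_{H^{-a}}^2+C_s\lambda^{-s}\le\frac1n,$$
provided $c_1$ is small and $s$ is large.

Lemma 6.4 and (25) now give $R_n\ge c\,r^4\delta$. This is of order $n^{-(8\alpha+1)/(4\alpha+4a+1)}$ in case (i), and of order $n^{-(2\alpha+\gamma)/(\alpha+a)}$ in case (ii). Together with Step 1, this proves the theorem. □

Corollary 2.1 follows from Theorems 2.1 and 2.2 by comparing the three entries of (3).

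### 5.6. Proof of Theorem 3.1

The proof of Theorem 2.1 uses the data only through Proposition 2.1. It is therefore enough to check that proposition for the modified $\tilde f_j$.

Given the noise sample, the kernel defined by $\Xi^*=\psi_j/\tilde f_\varepsilon^*$ belongs to $V_j$, and $|\Xi^*|\le C2^{ja}$. So Section 5.2 bounds the deviation of $\tilde f_j$ from its conditional mean. That mean is $f_j+b_j$, where
$$b_j^*=f_j^*\big(f_\varepsilon^*/\tilde f_\varepsilon^*-1\big).$$

If $|\hat f_\varepsilon^*|<\kappa_\varepsilon$, then $|\hat f_\varepsilon^*-f_\varepsilon^*|\ge|f_\varepsilon^*|/2$ and $|\tilde f_\varepsilon^*-f_\varepsilon^*|\le3|f_\varepsilon^*|/2$. Hence $|\tilde f_\varepsilon^*-f_\varepsilon^*|\le3|\hat f_\varepsilon^*-f_\varepsilon^*|$ in all cases. Hoeffding's inequality gives $[\hat f_\varepsilon^*(\xi)-f_\varepsilon^*(\xi)]_p\le C\sqrt{p/M}$ for each $\xi$. By (8) and Minkowski's inequality,
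$$\big[\|b_j\|_{(j)}\big]_p\le C\big[\|b_j\|\big]_p\le C2^{ja}\sqrt{p/M}\,\|f_j\|\le C\sqrt p\,\sigma_j,$$
since $M\ge n$. This completes the proof. □

## 6. Appendix

In the first two lemmas, the $\varsigma_i$ are independent random signs. Lemmas 6.1 and 6.3 can be found in Ledoux and Talagrand (1991), Chapters 4, 6 and 11.

**Lemma 6.1** (symmetrization and Kahane's inequality). *Let $W_i$ be independent integrable random elements of a separable Banach space, independent of the signs. For $p\ge1$,*
$$\Big[\big\|\textstyle\sum_i(W_i-\mathbb EW_i)\big\|\Big]_p\le2\Big[\big\|\sum_i\varsigma_iW_i\big\|\Big]_p .$$
*For fixed elements $w_i$, $\ \big[\|\sum_i\varsigma_iw_i\|\big]_p\le C\sqrt p\ \mathbb E\|\sum_i\varsigma_iw_i\|$.*

**Lemma 6.2** (Tomczak-Jaegermann, 1974; Ball, Carlen and Lieb, 1994). *For the Schatten norm of order $p\ge2$,*
$$\mathbb E\big\|\textstyle\sum_i\varsigma_iA_i\big\|_{S_p}\le C\sqrt p\,\big(\sum_i\|A_i\|_{S_p}^2\big)^{1/2}.$$

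**Lemma 6.3** (Dudley's bound). *Let $Z$ be a random element of a Hilbert space with $\mathbb Ee^{\langle Z,w\rangle}\le e^{\Sigma^2\|w\|^2/2}$ for all $w$. Let $\mathcal W$ be a subset of the ball of radius $D$, with covering numbers $\mathcal N(\eta)$. For $0<\eta_0\le D$,*
$$\mathbb E\sup_{w\in\mathcal W}|\langle Z,w\rangle|\le C\eta_0\,\mathbb E\|Z\|+C\Sigma\int_{\eta_0}^{2D}\sqrt{\log(2\mathcal N(\eta))}\,d\eta .$$

**Lemma 6.4** (Assouad; see Tsybakov, 2009, Theorem 2.12). *Let $P_\omega$, $\omega\in\{-1,1\}^K$, be laws whose squared Hellinger distance is at most $1/n$ whenever the indices differ in one coordinate. Suppose that $\|g_\omega-g_{\omega'}\|^2\ge\Delta\,\#\{i:\omega_i\ne\omega_i'\}$. Then every estimator $\check g$ based on $n$ i.i.d. observations satisfies $\max_\omega\mathbb E_\omega\|\check g-g_\omega\|^2\ge cK\Delta$.*
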